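# Inverse Ackermann rates for a linearization method in piecewise-concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the PCLM method of Gaudioso, Giallombardo and Miglionico can converge when it minimizes a maximum of $m$ concave functions over a polytope. For every $m\ge3$ we construct a nonsmooth instance on a box, and a starting point, for which the $k$th serious step multiplies the gap to the limit value by at least $\alpha_{m-1}(k)^{-1-o(1)}$. Here $\alpha_2=\log$, $\alpha_3=\log^*,\dots$ is the inverse Ackermann hierarchy. Both the level and the exponent are optimal. Indeed, if only finitely many steps are shortened by the boundary, and at most $N\ge3$ components and constraints are active at the limit, then for every $\gamma<1$ the gap is infinitely often below $\alpha_{N-1}(k)^{-\gamma k}$. Such runs always converge superlinearly, but already for three components no prescribed superlinear rate holds at all large $k$ on every instance.

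**Key words:** Minmax problems; Piecewise-concave functions; Superlinear convergence; Dickson's lemma; Ackermann hierarchy

**MSC subject classification:** 90C47; 65K05; 90C26

## 1. Introduction

This paper concerns the problem

$$\min_{x\in X} f(x),\qquad f(x)\triangleq\max_{i\in I}f_i(x),\qquad I=\{1,\dots,m\},\tag{1}$$

where

- each component $f_i:\mathbb R^n\to\mathbb R$ is concave, possibly nondifferentiable;
- $X$ is a polytope, described by finitely many inequalities $c_r^\top x\le b_r$.

Gaudioso, Giallombardo and Miglionico [6] solve (1) locally by a method called PCLM. It linearizes some of the components at the current point, minimizes their maximum plus a proximity term, and moves only when $f$ decreases at least as much as the model does. Their analysis addresses termination for a fixed tolerance $\delta>0$, through a decrease of order $\delta$ per step. We ask how far this can be improved as $\delta\to0$ on a given instance.

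Linearization methods for minmax problems go back to Osborne and Watson [8]. For smooth components, linear rates [11] and, at strongly unique solutions, quadratic rates [2] are known under suitable hypotheses. For nonsmooth data, superlinear convergence follows from semismoothness combined with nonsingularity [9] or sharpness [1]. The closest quantitative results that we know concern Newton's method for a concave function of one variable. There Radzik's inequality ([10], see also [3, Lemma 3.1]) makes the ratios of successive residuals summable, provided the slopes stay away from zero; see also [12].

Our aim is to find the corresponding law in several variables, with no assumption on the nature of the limit point. It is expressed by the hierarchy

$$F_1(x)=2x,\qquad F_{r+1}(x)=F_r^{\,x}(1),\qquad \alpha_r(k)=\min\{x\in\mathbb N:\ x\ge1,\ F_r(x)\ge k\},$$

where superscripts denote iteration. Thus $\alpha_2$ is the rounded binary logarithm and $\alpha_3$ is $\log^*$.

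Let $\Delta_k$ be the gap between the objective value after $k$ serious steps and its limit. Call an infinite run *regular* if only finitely many of its serious steps are shortened by the boundary of $X$. Every regular run satisfies $\Delta_{k+1}/\Delta_k\to0$ (Proposition 1). Our main results describe how slowly this can happen.

- If at most $N\ge3$ components and constraints are active at the limit of a regular run, then for every $\gamma<1$ we have $\Delta_k<\alpha_{N-1}(k)^{-\gamma k}$ for infinitely many $k$ (Theorem 1).
- For every $m\ge3$ there is a regular run with $m$ components and an interior limit such that $\Delta_{k+1}/\Delta_k\ge\alpha_{m-1}(k)^{-1-o(1)}$ (Theorem 2).
- For every positive sequence $\theta_k\to0$ there is a regular run with three components such that $\Delta_k\ge\theta_k^k$ for infinitely many $k$ (Theorem 3).

So, for interior limits, the slowest ratio that can be sustained is about $1/\log k$ with three components and about $1/\log^*k$ with four. Each further component costs exactly one level of the hierarchy. The examples are nonsmooth, and they are statements about this method rather than about all algorithms.

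The reason for this behaviour is that the rounded logarithms of the multipliers of slow steps form a *bad sequence* in the sense of Dickson's lemma [4]. That bad sequences of controlled growth have Ackermannian length is known [5, 7]. We borrow from that theory the decomposition argument of Lemma 3 and the lexicographic counter of §4. Our contribution is the reduction of convergence rates to bad sequences, together with the converse realization of a counter by concave functions.

In §2 we recall the method and derive the basic multiplier inequalities. The upper bound is proved in §3 and the examples are built in §4. Section 5 contains closing remarks.

## 2. Serious steps of PCLM

The method has parameters $\delta,\eta>0$ and $\sigma\in(0,1)$. At a stability center $y$, write $\ell_i(x)=f_i(y)+g_i^\top(x-y)$, where $g_i$ is a supergradient of $f_i$ at $y$, and $\ell^J=\max_{i\in J}\ell_i$. By concavity, $f_i\le\ell_i$. Let $T_X(y)$ be the tangent cone of $X$ at $y$.

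**Algorithm PCLM** [6].

1. Let $J$ consist of one index active at $y$.
2. Let $d$ minimize $\ell^J(y+d)+\frac12\|d\|^2$ over $T_X(y)$, and put $v=\ell^J(y+d)-f(y)$. Stop if $v>-\delta$. Otherwise let $t$ be the largest number in $(0,1]$ with $y+td\in X$.
3. If $f(y+td)\le\ell^J(y+td)$, replace $y$ by $y+td$ and go to 1 (*serious step*).
4. If $t\|d\|\le\eta$, add to $J$ an index active at $y+td$ and go to 2 (*null step*). Otherwise replace $t$ by $\sigma t$ and go to 3.

The index added by a null step is new, because $f(y+td)>\ell^J(y+td)\ge f_i(y+td)$ for all $i\in J$.

Except in Corollary 1, we let the method stop only if $v=0$, and we consider runs with infinitely many centers $y_0,y_1,\dots$. A serious step is *cut* if it accepts the initial value of $t$ and that value is less than $1$. A run is *regular* if only finitely many steps are cut.

**Remark 1.** Cut steps end on the boundary, so a run that eventually stays in the interior of $X$ is regular. If the constraint $d\in T_X(y)$ is replaced by $y+d\in X$, every run is regular. All our proofs apply to both versions.

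The optimality conditions at Step 2 provide a probability vector $\lambda$ supported on $J$ and a vector $\mu\ge0$. They are positive only for pieces and constraints active at $y+d$, and they satisfy

$$\sum_i\lambda_i\ell_i(x)+\sum_r\mu_r(c_r^\top x-b_r)=\ell^J(y+d)-d^\top(x-y-d)\qquad\forall x\in\mathbb R^n.\tag{2}$$

Taking $x=y$ gives

$$v\le-\|d\|^2.\tag{3}$$

The values $f(y_k)$ decrease strictly to a limit $f^*$. Put

$$\Delta_k\triangleq f(y_k)-f^*,\qquad \rho_k\triangleq\Delta_{k+1}/\Delta_k.$$

Let $G(x)$ be the vector whose entries are all the $f_i(x)-f^*$ and all the $c_r^\top x-b_r$. Every entry of $G(y_k)$ is at most $\Delta_k$.

**Lemma 1.** *In a regular run there are a constant $M$ and probability vectors $\omega^k$ such that, for all large $k$, we have $\|y_{k+1}-y_k\|^2\le\Delta_k$ and*

$$\omega^{k\top}G(y_k)\ge\Delta_{k+1}/M,\tag{4}$$

$$\omega^{k\top}G(x)\le\Delta_k+\sqrt{\Delta_k}\,\|x-y_{k+1}\|\qquad\forall x\in\mathbb R^n.\tag{5}$$

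*Proof.* A serious step accepted after backtracking has $t\|d\|>\sigma\eta$. By convexity of $\ell^J$ and (3), it decreases $f$ by at least $t\|d\|^2>\sigma^2\eta^2$. There are finitely many such steps, so eventually $t=1$ and $y_{k+1}=y_k+d$.

For these steps $d$ and the $g_i$ are bounded, and hence so is $\sum_r\mu_rc_r$. By Carathéodory's theorem we may shrink the support of $\mu$ until the corresponding $c_r$ are linearly independent. Then $1+\sum_r\mu_r\le M$ for some constant $M$. Put $\omega^k=(\lambda,\mu)/(1+\sum_r\mu_r)$. By (2),

$$(\lambda,\mu)^\top G(x)\le\ell^J(y_{k+1})-f^*-d^\top(x-y_{k+1}),$$

with equality at $x=y_k$. Step 3 and (3) give $\Delta_{k+1}\le\ell^J(y_{k+1})-f^*\le\Delta_k-\|d\|^2$. All the claims follow. $\square$

## 3. Convergence properties of PCLM

We begin with a qualitative statement.

**Proposition 1.** *In a regular run, $\rho_k\to0$ and the centers converge to a point $y^*$.*

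*Proof.* By (5), every cluster point $\omega^*$ of $(\omega^k)$ satisfies

$$\omega^{*\top}G(x)\le0\qquad\forall x\in\mathbb R^n.\tag{6}$$

Take a subsequence along which $\omega^k\to\omega^*$, and let $\varepsilon\in(0,1)$. Eventually $\omega^k-(1-\varepsilon)\omega^*$ is nonnegative, and its entries sum to $\varepsilon$. Thus $\omega^{k\top}G(y_k)\le\varepsilon\Delta_k$, and (4) gives $\rho_k\le M\varepsilon$. Every subsequence contains one of this kind, so $\rho_k\to0$. Consequently $\sum_k\sqrt{\Delta_k}<\infty$, and the centers converge. $\square$

For large $k$, the vector $\omega^k$ is supported on components and constraints active at $y^*$. Indeed, $\lambda_i>0$ implies $f_i(y_k)+g_i^\top(y_{k+1}-y_k)\ge f^*$, and $\mu_r>0$ implies $c_r^\top y_{k+1}=b_r$.

Let $N\ge3$ bound the number of these active components and constraints. We delete the other entries of $\omega^k$ and $G$ and pad with zeros, so that both vectors have $N$ entries.

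**Lemma 2.** *There are constants $C_0$ and $k_0$ such that the following hold for $k\ge k_0$.*

*(a) The second largest entry of $\omega^k$ is at least $\rho_k/C_0$.*

*(b) If $l>k$, $\varepsilon\in(0,1)$, and $\omega_i^k+\varepsilon\Delta_k\ge(1-\varepsilon)\omega_i^l$ for all $i$, then $\rho_k\le C_0(\varepsilon+2^{k-l})$.*

*Proof.* Choose $k_0$ so that $\Delta_k\le1$ and $\rho_k\le1/4$ for $k\ge k_0$.

(a) If the unit vector $e_i$ is a cluster point of $(\omega^k)$, then $G_i\le0$ by (6), and (4) gives $1-\omega_i^k\ge\rho_k/M$. If it is not, then $1-\omega_i^k$ is eventually bounded away from zero. Apply this to the index $i$ of the largest entry, enlarging $k_0$ if necessary.

(b) We have $\|y_k-y_{l+1}\|\le2\sqrt{\Delta_k}$, so (5) gives $\omega^{l\top}G(y_k)\le3\cdot2^{k-l}\Delta_k$. The vector $\zeta=\omega^k+\varepsilon\Delta_k\mathbf 1-(1-\varepsilon)\omega^l$ is nonnegative, and its entries sum to at most $(N+1)\varepsilon$. Therefore

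$$\omega^{k\top}G(y_k)\le3\cdot2^{k-l}\Delta_k+(N+1)\varepsilon\Delta_k+\varepsilon\Delta_k\max_{x\in X}\|G(x)\|_1.$$

Now use (4). $\square$

A sequence in a disjoint union of sets of the form $\mathbb N^r$ is *bad* if no term is coordinatewise less than or equal to a later term from the same set. We need a length bound in the style of [5], with explicit dependence on the number of sets. We use freely that each $F_r$ is strictly increasing, that $F_r(x)\ge2x$, and that $F_r(x+1)\ge2F_r(x)$ for $r\ge2$.

**Lemma 3.** *Let $h\ge1$ and $P,Q\ge2$ be integers. Let $\xi^1,\dots,\xi^T$ be a bad sequence in the disjoint union of $P$ copies of $\mathbb N^h$ and $Q$ copies of $\mathbb N^{h-1}$, with $\|\xi^j\|_1\le Qj$. Then*

$$T\le F_{h+1}\big(C_hP\lceil\log_2Q\rceil\big),$$

*where the integer $C_h$ depends only on $h$.*

*Proof.* A *flat of rank $r$* is a subset of one of the copies obtained by fixing all but $r$ coordinates. Before move $j$ we hold a list of flats covering $\xi^j,\dots,\xi^T$. Initially the list consists of the $P+Q$ copies.

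At move $j$, select a listed flat containing $\xi^j$, and call its rank $r$ the rank of the move. Any later term in this flat is smaller than $\xi^j$ in some free coordinate. We can therefore replace the flat by at most $Qj$ flats of rank $r-1$, or delete it if $r=0$.

Define the *load* as $j$ plus the length of the list. It starts at $x_0=1+P+Q$. A move of rank $0$ preserves it, and any other move multiplies it by at most $Q+1$.

An *$r$-block* is a string of consecutive moves all of which, except possibly the last, have rank less than $r$. We claim that an $r$-block takes a load at most $x$ to a load at most $H_r(x)$, where

$$H_1(x)=(Q+1)x,\qquad H_{r+1}(x)=H_r^{\,x}(x).$$

This is clear for $r=1$. In an $(r+1)$-block no flat of rank $r$ is created before the last move. Hence at most $x-1$ earlier moves have rank $r$, and the block splits into at most $x$ $r$-blocks. This proves the claim.

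There are at most $P$ moves of rank $h$, so $T\le H_h^{P+1}(x_0)$. This settles the case $h=1$.

For $x\ge Q+1$ we have $H_2(x)\le x^{x+1}\le F_2^3(x)$. If $H_r\le F_r^{r+1}$ in this range, then

$$H_{r+1}(x)\le F_r^{(r+1)x}(x)\le F_{r+1}\big((r+2)x\big)\le F_{r+1}^{r+2}(x).$$

Thus, for $h\ge2$,

$$T\le F_h^{(h+1)(P+1)}(x_0)\le F_{h+1}\big((h+1)(P+1)+\lceil\log_2x_0\rceil\big).\qquad\square$$

**Theorem 1.** *Suppose that at most $N$ components and constraints are active at the limit of a regular run, where $N\ge3$. Then, for every $\gamma\in(0,1)$,*

$$\Delta_k<\alpha_{N-1}(k)^{-\gamma k}\qquad\text{for infinitely many }k.$$

*Proof.* Write $\alpha=\alpha_{N-1}$. If the statement fails, then after enlarging $k_0$ we have $\Delta_k\ge\alpha(k)^{-\gamma k}$ for all $k\ge k_0$. Fix $\gamma'\in(\gamma,1)$, let $K$ be large, and put $\varepsilon=\alpha(K)^{-\gamma'}$. Implied constants below do not depend on $K$. We have

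$$\Delta_k\ge\varepsilon^{\gamma k/\gamma'}\ge\varepsilon^k\qquad(k_0\le k\le K).\tag{7}$$

*Slow indices.* Call $k\in[k_0,K)$ *slow* if $\rho_k>2C_0\varepsilon$. If $e$ indices in $[k_0,k)$ are not slow, then $\Delta_k\le(2C_0\varepsilon)^e$. By (7), $e\le\gamma''k$ for a fixed $\gamma''<1$. So $[k_0,k)$ contains at least $(1-\gamma'')k-k_0$ slow indices.

Let $D=\lceil\log_2(1/\varepsilon)\rceil$ and keep every $D$th slow index. The kept indices $k(1)<\dots<k(T)$ satisfy

$$k(j)=O(Dj),\qquad K=O(D(T+1)).\tag{8}$$

*A bad sequence.* For a kept index $k$ define $a^k\in\mathbb N^N$ by

$$\tilde\omega_i^k=\omega_i^k+\varepsilon\Delta_k,\qquad a_i^k=\big\lfloor\varepsilon^{-1}\ln(2/\tilde\omega_i^k)\big\rfloor.$$

By (7) and (8), $\|a^{k(j)}\|_1=O(j\varepsilon^{-1}\ln^2(1/\varepsilon))$. This is at most $Qj$ for $Q=\lceil\varepsilon^{-4}\rceil$.

Suppose that $k<l$ are kept and $a^k\le a^l$. Then $\tilde\omega^k\ge e^{-\varepsilon}\tilde\omega^l\ge(1-\varepsilon)\omega^l$. Since $2^{k-l}\le\varepsilon$, Lemma 2(b) gives $\rho_k\le2C_0\varepsilon$, which is false. So the sequence $(a^{k(j)})$ is bad.

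*Removing two dimensions.* By Lemma 2(a), at least two entries of $\omega^k$ are at least $\varepsilon$. The corresponding entries of $a^k$ are at most $A=\varepsilon^{-1}\ln(2/\varepsilon)$. We attach a label to $k$ as follows.

- If three or more entries of $\omega^k$ are at least $\varepsilon$, the label records three of their positions and the values of $a^k$ there. The number of such labels is $O(A^3)$, hence at most $Q$.
- If exactly two are, say $\omega_i^k\ge\omega_{i'}^k$, the label is $(i,i',a_i^k,a_{i'}^k)$. The value $a_{i'}^k$ confines $\tilde\omega_{i'}^k$ to an interval of length at most $2\varepsilon$. Also $\tilde\omega_i^k+\tilde\omega_{i'}^k=1+O(\varepsilon)$ and $\tilde\omega_i^k\ge1/N$. Hence only $O(1)$ values of $a_i^k$ are possible, and the number of such labels is at most some $P=O(A)$.

Delete the recorded coordinates from each $a^k$, and let the label specify the copy. This gives a bad sequence as in Lemma 3, with $h=N-2$. That lemma and (8) yield

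$$\alpha(K)=O\big(\varepsilon^{-1}\ln^2(1/\varepsilon)\big)=O\big(\alpha(K)^{\gamma'}\ln^2\alpha(K)\big),$$

which is impossible for large $K$. $\square$

## 4. Slowly convergent instances

We now reverse the argument: we prescribe the multipliers and build concave functions that produce them. One multiplier, suitably normalized, will increase slowly towards a limit, and $m-2$ others will store the digits of a counter.

Fix $m\ge3$ and put $\kappa=(100m)^{-2}$. A *schedule* consists of nondecreasing integers $p_k\ge4$, vectors $a^k=(a_2^k,\dots,a_{m-1}^k)\in\mathbb N^{m-2}$, and numbers $u_k\in(0,1)$. With the notation

$$\varepsilon_k=\frac1{p_k\ln^2p_k},\qquad q_k=\kappa\varepsilon_ku_k,$$

we require the following for all large $k$:

- **(S1)** for each $l>k$, either $p_l>p_k$, or $a_i^l<\min\{a_i^k,a_i^{k-1}\}$ for some $i$;
- **(S2)** $u_{k+1}\le q_k$;
- **(S3)** $\ln p_k+\max_ia_i^k=o(\ln(1/u_k))$.

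*Weights and points.* Define $w^k,s^k\in\mathbb R^{m-1}$ by

$$w_1^k=1+\sum_{p=4}^{p_k-1}\frac1{p\ln^2p}\in[1,2),\qquad s_1^k=u_k,$$

$$w_i^k=(2m)^{-a_i^k},\qquad s_i^k=\varepsilon_ku_k\,(2m)^{\min\{a_i^k,a_i^{k-1}\}-1}\qquad(2\le i\le m-1).$$

Put $W_k=1+\sum_iw_i^k\le m+1$. The definitions and (S2) give

$$u_k\le w^{k\top}s^k\le(w_1^k+\tfrac12\varepsilon_k)u_k,\qquad w^{k\top}s^{k+1}\le3q_k.\tag{9}$$

Either alternative in (S1) gives

$$w^{l\top}s^k\ge(w_1^k+\varepsilon_k)u_k\qquad(l>k).\tag{10}$$

We work in $\mathbb R^{m+1}$, with variables $x=(s,z)\in\mathbb R^{m-1}\times\mathbb R^2$. Set

$$\tau_k=u_k^{3/10},\qquad z^k=(\tau_k^2,\tau_k^3),\qquad x_k=(s^k,z^k),\qquad d_k=x_{k+1}-x_k.$$

By (S3), $\|s^k\|\le u_k^{1-o(1)}$ and $q_k=u_k^{1+o(1)}$. Hence, for all large $k$ and $l$, we have $\|x_k\|\le2u_k^{3/5}\le1$ and

$$\big|W_l\,d_l^\top(x_k-x_{l+1})\big|\le16(m+1)\,u_{\min\{k,l\}}^{6/5}\le q_{\min\{k,l\}}.\tag{11}$$

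*Affine pieces.* Let $\psi_l(z)=z_2-3\tau_lz_1+\tau_l^3$. By (S2), $(\tau_{k+1}/\tau_k)^2\le1/(100m)$. Direct substitution gives

- $\psi_l(z^l)=-\tau_l^3$;
- $(1-\frac3{100m})\tau_l^3\le\psi_l(z^k)\le\tau_l^3$ for $k>l$;
- $0<\psi_l(z^k)\le\tau_k^3$ for $k<l$.

So the affine function $\varphi_l=\psi_l/\psi_l(z^{l+1})$ satisfies $\varphi_l(z^{l+1})=1$ and

$$-2\le\varphi_l(z^l)\le-1,\qquad 0<\varphi_l(z^k)\le\begin{cases}1+\frac1{20m},&k>l,\\[2pt] 2u_k/u_l,&k<l.\end{cases}\tag{12}$$

With $V_k=12q_k$, define

$$\ell_{ik}(x)=-s_i+(s_i^{k+1}+V_k)\,\varphi_k(z)\qquad(1\le i\le m-1),$$

$$\ell_{mk}(x)=W_k\big(V_k-d_k^\top(x-x_{k+1})\big)-\sum_{i<m}w_i^k\,\ell_{ik}(x).$$

By construction,

$$\ell_{ik}(x_{k+1})=V_k\quad(i\in I),\qquad \nabla\ell_{mk}+\sum_{i<m}w_i^k\nabla\ell_{ik}=-W_kd_k.\tag{13}$$

Moreover $s_i^{k+1}+V_k\le u_k^{1-o(1)}$ and $\|\nabla\varphi_k\|=O(u_k^{-9/10})$. Therefore, for large $k$,

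$$\|\nabla\ell_{ik}+(e_i,0)\|\le u_k^{1/20}\quad(i<m),\qquad\|\nabla\ell_{mk}-(w^k,0)\|\le u_k^{1/20}.\tag{14}$$

*The instance.* Choose $k_0$ beyond which all these estimates hold. Put $L=m+1$ and

$$f_i=\inf_{k\ge k_0}\ell_{ik},\qquad X=[-L-2,L+2]^{m+1}.$$

By (13) and (14), each $f_i$ is finite, concave and $L$-Lipschitz on $\mathbb R^{m+1}$.

**Lemma 4.** *For $k\ge k_0$ and $i\in I$, the function $f_i$ coincides with $\ell_{ik}$ near $x_k$. Only $f_m$ is active at $x_k$, and $u_k\le f(x_k)\le3u_k$.*

*Proof.* All pieces are $L$-Lipschitz. For the first claim it therefore suffices to show that $\inf_{l\ne k}\ell_{il}(x_k)>\ell_{ik}(x_k)$.

For $i<m$, (12) gives $\ell_{il}(x_k)\ge-s_i^k$ when $l\ne k$, whereas $\ell_{ik}(x_k)\le-s_i^k-V_k<0$.

For $i=m$, write $\beta_l=w^{l\top}s^{l+1}+(W_l-1)V_l$. Then

$$\ell_{ml}(x_k)=w^{l\top}s^k+W_lV_l-\beta_l\,\varphi_l(z^k)-W_l\,d_l^\top(x_k-x_{l+1}).$$

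By (9), $0<\beta_l\le13mq_l$ and $W_lV_l-\beta_l\ge9q_l$. We apply (9)–(12) in three cases.

If $l=k$, all four terms, taken with their signs, are nonnegative, and

$$u_k\le\ell_{mk}(x_k)\le(w_1^k+\tfrac12\varepsilon_k)u_k+43mq_k\le(w_1^k+0.6\,\varepsilon_k)u_k\le3u_k.$$

If $l>k$, then $q_lu_k/u_l\le q_k$, so

$$\ell_{ml}(x_k)\ge(w_1^k+\varepsilon_k)u_k-27mq_k\ge(w_1^k+0.9\,\varepsilon_k)u_k.$$

If $l<k$, then

$$\ell_{ml}(x_k)\ge9q_l-\frac{\beta_l}{20m}-q_l\ge7q_l\ge7u_k.$$

These inequalities prove all the claims. $\square$

In particular, the supergradients at $x_k$ are unique. It remains to check that neither an incomplete bundle nor the line search lets PCLM leave the prescribed path.

**Lemma 5.** *Fix $\eta$ and $\sigma$. For all large $k$, PCLM at the center $x_k$ makes $m-1$ null steps and then a serious step to $x_{k+1}$. Every subproblem solved at this center has $v\le-u_k/2$.*

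*Proof.* Each direction $d$ is minus a convex combination $\sum_{i\in J}\lambda_i\nabla\ell_{ik}$. Thus $\|d\|\le L$ and the constraints play no role. Every trial step size is at least $t_{\min}=\min\{1,\sigma\eta/L\}$. By Lemma 4, $m\in J$ throughout.

Suppose that $J\ne I$. By (14),

$$\|d-(\nu,0)\|\le u_k^{1/20},\qquad\text{where }\nu_i=\lambda_i-\lambda_mw_i^k\quad(i<m).$$

If $\lambda_m\ge1/(2W_k)$, then $|\nu_i|\ge w_i^k/(2W_k)$ for any $i\notin J$. Otherwise $\sum_i\nu_i=1-\lambda_mW_k\ge1/2$. In both cases (S3) gives $\|d\|\ge u_k^{1/100}$ for large $k$. Hence, by (3),

$$\nabla\ell_{mk}^\top d\le v\le-u_k^{1/50}.\tag{15}$$

We claim that at every trial point some $f_i$ with $i<m$ exceeds $3u_k$. Write $d=(d^s,d^z)$, so that $\|d^z\|\le u_k^{1/20}$. For $i<m$, the function $f_i(s,z)+s_i$ depends only on $z$ and is $1$-Lipschitz. Also $f_i(x_k)\ge V_k-L\|d_k\|\ge-4Lu_k^{3/5}$. If the claim failed at step size $t$, then for all $i<m$ we would have

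$$3u_k\ge f_i(x_k+td)\ge-4Lu_k^{3/5}-td_i^s-tu_k^{1/20}.$$

Since $t\ge t_{\min}$, this gives $d_i^s\ge-2u_k^{1/20}$ for large $k$. Then (14) yields $\nabla\ell_{mk}^\top d\ge-(2m+L)u_k^{1/20}$, which contradicts (15) for large $k$.

Since $\ell^J(x_k+td)\le f(x_k)\le3u_k$, the claim shows that the descent test fails at every trial point. So null steps occur until $J=I$.

For $J=I$, relations (13) are the optimality conditions for $d=d_k$, with multipliers $(w^k,1)/W_k$. The step $t=1$ is accepted because $f\le\ell^I$. Finally, $v=V_k-f(x_k)\le-u_k/2$. $\square$

Thus every schedule yields a regular run $y_k=x_{k_1+k}$, for a suitable $k_1$. This run converges to the origin, and

$$f^*=0,\qquad u_{k_1+k}\le\Delta_k\le3u_{k_1+k}.\tag{16}$$

**Theorem 2.** *For every $m\ge3$ there is an instance of (1), with $m$ Lipschitz concave components and a box $X\subset\mathbb R^{m+1}$, that has the following property. For all $\eta$ and $\sigma$, some starting point gives a regular run that converges to an interior point and satisfies*

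$$\frac{\Delta_{k+1}}{\Delta_k}\ge\frac{c}{\alpha_{m-1}(k)\,\ln^2\alpha_{m-1}(k)}\qquad\text{for all large }k,$$

*where $c>0$ depends only on $m$.*

*Proof.* Let $h=m-2$.

*A counter.* At time $j\ge1$ the counter has a phase $\bar p_j$ and digits $\bar a^j\in\mathbb N^h$. Initially $\bar p_1=0$ and $\bar a^1=(1,\dots,1)$. The state at time $j+1$ is obtained as follows.

- If $\bar a^j\ne0$, decrease its last nonzero digit by one, and reset all subsequent digits to $j+1$.
- If $\bar a^j=0$, increase the phase by one, and reset all digits to $j+1$.

Suppose that the last $r$ digits all equal $j$ at time $j$, and let $T_r(j)$ be the first time at which they all vanish. Then $T_1(j)=2j$. Moreover, $T_{r+1}(j)$ is obtained from $T_r(j)$ by applying the map $x\mapsto T_r(x+1)$ exactly $j$ times. By induction, $T_r$ is finite and $T_r\ge F_r$.

If one phase starts at time $j$, the next starts at time $T_h(j)+1$. So phase $i\ge1$ starts no earlier than $F_h^{\,i}(1)=F_{m-1}(i)$. Consequently $\bar p_j\to\infty$ and $\bar p_j\le\alpha_{m-1}(j)$.

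*The schedule.* For $k=2j$ put $p_k=4+2\bar p_j$ and $a^k=2\bar a^j$. For $k=2j-1\ge3$ use the same values, with one change:

- if the transition to time $j$ increased the phase, subtract one from $p_k$;
- otherwise, add one to the digit that was decreased.

The vectors $(-p_k,a^k)$ then decrease strictly in the lexicographic order.

To verify (S1), let $l>k\ge3$ and $p_l=p_k$. Let $i$ be the first position at which $a^l$ and $a^k$ differ, so that $a_i^l<a_i^k$. It suffices to show that $a_i^k\le a_i^{k-1}$. For even $k$ this holds at every position. For odd $k$ we have $p_{k+1}=p_k$, so the transition decreased some digit $i_0$, and $a^k\le a^{k-1}$ at all positions up to $i_0$. Digit $i_0$ decreases again from $k$ to $k+1$, and therefore $i\le i_0$.

Set $u_2=1/2$ and $u_{k+1}=q_k$, so that (S2) holds. Since $\varepsilon_k\to0$, we have $\ln(1/u_k)/k\to\infty$. As $p_k$ and the $a_i^k$ are $O(k)$, condition (S3) follows.

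By (16), $\rho_k\ge\kappa\varepsilon_{k_1+k}/3$. For large $k$,

$$p_{k_1+k}\le4+2\alpha_{m-1}(2k)\le6+2\alpha_{m-1}(k),$$

which gives the stated bound. $\square$

The run in Theorem 2 satisfies $\Delta_k\ge\alpha_{m-1}(k)^{-(1+o(1))k}$, and Theorem 1 applies to it with $N=m$. Hence Theorem 1 is false for every $\gamma>1$. It is also false, for every $\gamma>0$, with $\alpha_{N-2}$ in place of $\alpha_{N-1}$.

**Corollary 1.** *For the instance and starting point of Theorem 2, the number $K(\delta)$ of serious steps made by PCLM with tolerance $\delta$ satisfies, as $\delta\to0$,*

$$K(\delta)\ge(1-o(1))\,\frac{\ln(1/\delta)}{\ln\alpha_{m-1}(\ln(1/\delta))}.$$

*Proof.* By Lemma 5, the method can stop at $x_k$ only if $u_k<2\delta$. We have $\ln(1/u_k)\le(1+o(1))\,k\ln\alpha_{m-1}(k)$. If $k\ge\ln(1/\delta)$, the bound is immediate. Otherwise use $\alpha_{m-1}(k)\le\alpha_{m-1}(\ln(1/\delta))$. $\square$

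Finally, we show that Theorem 1 has no analogue for all large $k$, however slow the proposed superlinear rate.

**Theorem 3.** *Let $\theta_k>0$ and $\theta_k\to0$. There is an instance of (1), with three Lipschitz concave components and a box in $\mathbb R^4$, such that for all $\eta$ and $\sigma$ some regular run has an interior limit and satisfies $\Delta_k\ge\theta_k^k$ for infinitely many $k$.*

*Proof.* Use the preceding schedule with $m=3$ and two modifications. At the start of phase $i\ge1$, reset the single digit to an integer $M_i\ge1$, to be chosen. At the first schedule index $k$ of that phase, put $u_k=e^{-iM_i}q_{k-1}$.

The verification of (S1) did not use the reset values, and (S2) is clear. During phase $i$ we have $a_2^k\le2M_i$, $p_k\le4+2i$ and $\ln(1/u_k)\ge iM_i$. So (S3) holds.

Let $k$ be the last schedule index of phase $i$. Then $k\ge2(M_1+\dots+M_i)$, and therefore $\ln(1/u_k)\le B_ik$, where

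$$B_i=\ln2+i+\ln\big((4+2i)\ln^2(4+2i)/\kappa\big).$$

The number $B_i$ does not depend on the reset values. Choose $M_i$ so large that $\theta_j\le e^{-2B_i}$ for all $j\ge M_i$. For large $i$, the iteration number $j=k-k_1$ satisfies $j\ge k/2\ge M_i$. By (16),

$$\Delta_j\ge e^{-B_ik}\ge e^{-2B_ij}\ge\theta_j^{\,j}.\qquad\square$$

**Remark 2.** In both theorems, adding the constant function $0$ as a further component makes the limit a global minimizer. The run does not change. By the proof of Lemma 5 and by Lemma 4, the original objective is positive at every trial point and every center, so the new component is never active there.

## 5. Conclusions

Regular runs of PCLM converge superlinearly without any nondegeneracy assumption on the limit, so they reach a gap $\delta$ in $o(\ln(1/\delta))$ serious steps. By Theorem 3, this cannot be replaced by any prescribed bound of smaller order than $\ln(1/\delta)$. Along a subsequence of iterations a quantitative gain is guaranteed, and Theorems 1 and 2 identify its worst case: the inverse Ackermann function of level $N-1$, with exponent one, when $N$ components and constraints are active.

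Our examples have infinitely many affine pieces and use particular starting points. We leave open the sharp rates for components with Lipschitz gradients and for random starting points.

## References

[1] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611.

[2] L. Cromme, *Strong uniqueness: a far-reaching criterion for the convergence analysis of iterative procedures*, Numerische Mathematik, 29 (1978), pp. 179–193.

[3] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh, *An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems*, arXiv:2004.08634.

[4] L. E. Dickson, *Finiteness of the odd perfect and primitive abundant numbers with n distinct prime factors*, American Journal of Mathematics, 35 (1913), pp. 413–422.

[5] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, *Ackermannian and primitive-recursive bounds with Dickson's lemma*, Proceedings of LICS 2011, pp. 269–278.

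[6] M. Gaudioso, G. Giallombardo, and G. Miglionico, *Minimizing piecewise-concave functions over polytopes*, manuscript (the version followed here). Published as *Minimizing piecewise-concave functions over polyhedra*, Mathematics of Operations Research, 43 (2018), pp. 580–597.

[7] K. McAloon, *Petri nets and large finite sets*, Theoretical Computer Science, 32 (1984), pp. 173–183.

[8] M. R. Osborne and G. A. Watson, *An algorithm for minimax approximation in the nonlinear case*, The Computer Journal, 12 (1969), pp. 63–68.

[9] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, 58 (1993), pp. 353–367.

[10] T. Radzik, *Newton's method for fractional combinatorial optimization*, Proceedings of FOCS 1992, pp. 659–669.

[11] E. J. Wiest and E. Polak, *On the linear convergence of the Pshenichnyi method of linearizations*, Memorandum UCB/ERL M89/55, University of California, Berkeley, 1989.

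[12] *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.
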